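# The Exact Price of Navigating Without a Forecast: Minimax Arrival Delay for Time-Varying Currents and Moving Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vessel must reach a moving goal through a time-varying current, and it observes both only as they occur. We ask how much later than a clairvoyant vessel it must arrive, and how much extra speed removes the delay. Both questions are answered exactly in every dimension $n\ge2$. Let $c<1$ be the combined speed of current and goal, divided by the vessel's speed. An online vessel can always arrive as early as a clairvoyant one if and only if it is faster by a factor of at least $\sqrt{\operatorname{artanh}(c)/c}$. At equal speeds, and more generally whenever the clairvoyant vessel outruns the goal, we give the optimal relative delay as the maximum of an explicit function of one variable. The optimal planner is deterministic, and the matching lower bound also holds for randomized planners. In weak currents it needs one third of the delay budget of a straight ground track.

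## I. Introduction

Autonomous vehicles often plan in environments that change faster than they can be forecast. Nutalapati, Bedi, Rajawat and Coupechoux [1] proposed to steer a vessel using only the present current and the present location of its goal. Their planner receives an excess delay budget and a throttle factor as design choices. Its analysis concerns a surrogate utility, and leaves two questions about the arrival itself.

***Delay budget:*** What is the smallest $\delta$ such that an online vessel always arrives within $1+\delta$ times the travel time of a vessel with a perfect forecast?

***Speed reserve:*** How far must the clairvoyant vessel be throttled before an online vessel can always arrive no later?

The worst-case arrival time does not answer these questions. Against a goal that flees in a straight line, a forecast is useless and all sensible rules coincide. Here the planner must do well on every instance, including those in which a clairvoyant vessel arrives early.

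**Contributions:** We obtain (a) the exact speed reserve; (b) the exact delay budget, with a planner that attains it; (c) a randomly weaving goal that supplies both lower bounds; and (d) the exact delay budgets of two classical steering rules. One of these rules is nearly optimal and is a gradient step for the utility of [1] with a particular weight.

Sec. II discusses earlier work. Sec. III gives the model and the planners, and Sec. IV states the main theorems. Sec. V applies them to ocean navigation, and Sec. VI concludes. Full proofs are in the supplementary material.

## II. Related Work

The model comes from [1], which extends [2]. The regret bound in [1] grows with the variation of the optimal path and of the gradients, so it is linear in the horizon when the current keeps fluctuating. Online optimization under speed limits is also studied in [3], [4]. The closest of these is the moving client problem in [4], where the competitive ratio of a cumulative distance and movement cost is bounded by a constant. Trading speed for clairvoyance is due to Kalyanasundaram and Pruhs [5]. Work on searching for a moving target, such as [6], hides the target's present position, whereas we hide only its future.

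Time-optimal navigation in a known current is Zermelo's problem; see [7] for the time-dependent case. Classical pursuit games minimize the worst-case capture time [8]. Pure pursuit, constant bearing and beam riding are standard steering rules [9]. Beam riding is also the lion's radial strategy in the lion-and-man game [10], [11], and [12] compares it with pure pursuit against a target moving on a line. We do not claim this rule as new. To our knowledge, neither the optimal competitive ratio for arrival time nor the optimal speed reserve has been determined before.

Our safe set is a stable bridge in the sense of Krasovskii and Subbotin [13], and we follow it by Moreau's sweeping process [14]. The lower bound uses a random input, as in Yao's principle. The main work is to find a bridge and a random input whose values coincide.

## III. Online Arrival Problem

### A. Problem Formulation

A vessel starts at the origin of $\mathbb R^n$, $n\ge2$, and seeks a goal $d(t)$ with $d(0)\neq0$. Its position $p(t)$ obeys $\|\dot p(t)-v_o(t)\|\le v_{\max}$, where $v_o$ is the current. This is the continuous-time form of the motion constraint in [1]. We assume the following.

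- **(A1) Bounded speeds:** $\|v_o\|\le v_o^{\max}$ and $\|\dot d\|\le v_d^{\max}$, with $c:=(v_o^{\max}+v_d^{\max})/v_{\max}\in(0,1)$.
- **(A2) Common current:** $v_o$ depends only on time, so the benchmark faces the same current, as in the offline problem of [1].
- **(A3) Causal feedback:** at time $t$ the vessel knows $v_o$ and $d$ exactly on $[0,t]$.

We pass to the frame of the water by setting
$$x(t)=p(t)-\int_0^tv_o,\qquad y(t)=d(t)-\int_0^tv_o,$$
in units where $v_{\max}=\|y(0)\|=1$. An *instance* is then a $c$-Lipschitz path $y$. Every such path occurs: split $\dot y$ between the goal and the current in fixed proportions, so that they reveal nothing beyond $y$.

A *planner* is a Borel map from instances to $1$-Lipschitz paths $x$ with $x(0)=0$, such that $x|_{[0,t]}$ depends only on $y|_{[0,t]}$. Its arrival time $T$ is the first time at which $x=y$. Since $c<1$, we may assume that the vessel stays with the goal after $T$.

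### B. Performance Measure

A clairvoyant vessel with throttle $\alpha\in(0,1]$ has speed at most $\alpha$. Its arrival time is
$$\tau_\alpha=\inf\{t:\|y(t)\|\le\alpha t\},$$
with $\inf\emptyset=\infty$. The offline regret is $T-\tau_\alpha$, and the *minimax delay budget* is
$$\delta^\star(c,\alpha)=\inf\{\delta\ge0:\text{ some planner has }T\le(1+\delta)\tau_\alpha\text{ on every instance}\}.$$
Thus $1+\delta^\star(c,1)$ is the optimal competitive ratio. For $k\in[0,1]$, define
$$h(k)=1-c^2k^2,\qquad \psi(k)=\frac{\operatorname{artanh}(ck)}{c},\qquad L(k)=\frac{1-k}{h(k)},\qquad F=\psi+kL+L^2,$$
and put
$$\alpha_c=\sqrt{\frac{c}{\operatorname{artanh}c}},\qquad \gamma=\max_{0\le k\le1}h(k)\Big(\alpha\sqrt{F(k)}-1\Big).\tag{1}$$

### C. Planners

The *beam rider* moves at full speed while staying on the segment from the origin of the water frame to the goal:
$$x(t)=\kappa(t)y(t),\qquad \kappa(0)=0,\qquad \|\dot\kappa y+\kappa\dot y\|=1,\qquad\dot\kappa>0.\tag{2}$$
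It arrives when $\kappa=1$, and it does not need to know $c$.

The second planner is defined for $\max\{c,\alpha_c\}<\alpha\le1$, in which case $\gamma>0$. Let $k$ be a maximizer in (1), and set
$$\Gamma=1+\gamma,\qquad \beta=(k\psi(k))^{-1/2},\qquad s(z)=\|z\|/\alpha .$$
For $t>0$ and $\|y\|\ge\alpha t$, define
$$O(t,y)=\{z:\|z-y\|\le c(s(z)-t)\},$$
$$K(t,y)=\{x:\|z-x\|\le\Gamma s(z)-t\ \text{ for all }z\in O(t,y)\}.$$
The set $O$ contains the points where the clairvoyant vessel may still meet the goal. The convex *safe set* $K$ contains the positions from which each such $z$ can be approached to within $\gamma s(z)$ by time $s(z)$. The *three-phase planner* proceeds as follows.

1. Follow (2) until $\kappa=k$. Then keep $x=ky$ until the time $t_1$ at which $\|y(t_1)\|=\beta t_1$.
2. On $[t_1,\tau_\alpha]$, continually project the position onto $K(t,y(t))$.
3. At time $\tau_\alpha$, restart the beam rider with the present position as its origin.

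## IV. Regret Bounds and Analysis

**Theorem 1 (speed reserve).** *Under (A1)–(A3), a planner with $T\le\tau_\alpha$ on every instance exists if and only if $\alpha\le\alpha_c$. The beam rider is such a planner.*

**Theorem 2 (delay budget).** *Under (A1)–(A3), for $c<\alpha\le1$,*
$$\delta^\star(c,\alpha)=\frac{\max\{\gamma,0\}}{1-c}.$$
*This value is attained by the beam rider if $\alpha\le\alpha_c$, and by the three-phase planner otherwise. For every randomized planner there is a fixed instance with $\mathbb E[(T-\tau_\alpha)_+]\ge\delta^\star\tau_\alpha$.*

In particular, the optimal competitive ratio at equal speeds is
$$1+\frac1{1-c}\max_{0\le k\le1}\left\{\sqrt{(1-k)(1-c^2k^3)+(1-c^2k^2)^2\,\frac{\operatorname{artanh}(ck)}c}-(1-c^2k^2)\right\}.$$

*Proof sketch.* Along the beam rider's path, the derivatives of $\psi(\kappa)$ and $\kappa\|y\|^2$ have product at least one. The Cauchy–Schwarz inequality turns this into a bound on its progress. We construct a goal that makes this bound tight while reversing its sideways motion at random times. The reversal rate makes a weighted velocity of the beam rider a martingale, so no planner makes better expected progress. Shortly before $\tau_\alpha$ it pays to leave the beam. A quadratic identity describes all critical meeting points and shows that one velocity guards against all of them. ∎

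**Remark 1.** The lower bounds concern continuous time, but the guarantees also apply to the slotted model of [1]. Suppose $\dot y$ is constant within each slot and measured at its start. The vessel can simulate the planner over the slot and head for the resulting waypoint. This adds at most one slot to $T$.

## V. Trajectory Planning in Ocean Environments

### A. Choice of the Steering Rule

For a static goal, the ground velocity of the beam rider is
$$\dot p=(1-\kappa)v_o+\frac{\dot\kappa}{1-\kappa}(d-p).$$
A vessel that has covered a fraction $\kappa$ of the beam therefore cancels that same fraction of the current. This velocity is a positive multiple of the gradient $2\lambda(d-p)+(1-\lambda)v_o$ used in [1], with $\lambda/(1-\lambda)=\dot\kappa/(2(1-\kappa)^2)$.

We compare it with two other full-speed rules. *Constant bearing* keeps $y-x$ parallel to $y(0)$, which gives a straight ground track when the goal is static. *Pure pursuit* always heads at the goal.

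**Proposition 1.** *Let $\alpha=1$, and let $k_b\in(0,1)$ solve $k_b\psi(k_b)=1$. The worst-case value of $T/\tau_1-1$ is*

- *exactly $(1-k_b)/(1-c)$ for the beam rider;*
- *exactly $(1-\sqrt{1-c^2})/(1-c)$ for constant bearing;*
- *at least $(1-c^2)^{-1/2}-1$ for pure pursuit.*

*As $c\to0$, both $\delta^\star(c,1)$ and the first quantity are $c^2/6+O(c^3)$. The other two are $c^2/2+O(c^3)$.*

### B. Results

Table I evaluates these formulas. The value $c=0.69$ is the ratio of peak current to vessel speed in the experiments of [1].

**Table I.** Worst-case relative delay at equal speeds, and the speed reserve $1/\alpha_c-1$.

| $c$ | Optimal | Beam rider | Constant bearing | Speed reserve |
|---|---|---|---|---|
| 0.30 | 2.08% | 2.15% | 6.58% | 1.6% |
| 0.50 | 7.76% | 8.36% | 26.8% | 4.8% |
| 0.69 | 22.9% | 25.7% | 89.1% | 10.9% |
| 0.90 | 116% | 135% | 564% | 27.9% |

As $c\to1$, the three delays multiplied by $1-c$ tend to approximately $0.140$, $0.166$ and $1$.

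## VI. Conclusion

We determined exactly what a perfect forecast is worth, in speed and in arrival time, when the current and the goal vary arbitrarily in time. The optimal planner rides the beam and leaves it only near the end. The delay budget for $\alpha_c<\alpha\le c$, where the benchmark may never arrive, is not determined here. Noisy measurements, currents that vary in space, and energy costs also remain open.

## Supplementary Material

### A. Progress of the Beam Rider

**Lemma 1.** *The beam rider is well defined until it arrives. Up to that time,*
$$\kappa\,\psi(\kappa)\,\|y\|^2\ge t^2,\qquad\text{and}\qquad\frac{d}{dt}\|y-x\|\le-(1-c)\ \text{ a.e.}\tag{3}$$

*Proof.* Let $w_\parallel$ and $w_\perp$ be the components of $\dot y$ along and across $y$. Then (2) reads
$$\dot\kappa\|y\|=\sqrt{1-\kappa^2\|w_\perp\|^2}-\kappa w_\parallel .$$
The right side is positive and Lipschitz in $\kappa\in[0,1]$. Hence there is a unique solution as long as $y\ne0$ and $\kappa\le1$.

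Put $N=\kappa\|y\|^2$. Squaring (2) gives $\dot\kappa\dot N=1-\kappa^2\|\dot y\|^2\ge h(\kappa)$. Since $\psi'=1/h$, the derivatives of $\psi(\kappa)$ and $N$ are positive and have product at least one. By Cauchy–Schwarz,
$$t\le\int_0^t\sqrt{\psi'(\kappa)\dot\kappa\,\dot N}\le\sqrt{\psi(\kappa(t))N(t)} .$$
This is the first inequality. It also shows that $y$ cannot vanish before arrival.

Next, $\|y-x\|=\|y\|-\kappa\|y\|$. With $q=\|w_\perp\|^2$, this distance decreases at rate
$$\sqrt{1-\kappa^2q}-w_\parallel\ge\sqrt{1-q}-\sqrt{c^2-q}=\frac{1-c^2}{\sqrt{1-q}+\sqrt{c^2-q}}\ge1-c.\tag{4}$$
∎

### B. A Randomly Weaving Goal

**Lemma 2.** *Fix $k\in(0,1)$, and write $h=h(k)$ and $\psi=\psi(k)$. There are a random instance on $[0,\psi]$ and a random vector $w$ with $\|w\|=c$ such that $y_1=y(\psi)$ and $a=hy_1+kw$ satisfy*
$$\|y_1\|^2=\psi/k,\qquad\|a\|=1,\qquad\langle a,ky_1\rangle=(k+h\psi)/2 .\tag{5}$$
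*The beam rider has $x(\psi)=ky_1$. Every planner, possibly randomized, satisfies*
$$\mathbb E\langle a,\,ky_1-x(\psi)\rangle\ge0.\tag{6}$$

*Proof.* Identify a plane containing $y(0)$ with $\mathbb C$, so that $y(0)=1$. For $0<t\le\psi$, set
$$\kappa=\frac{\tanh ct}{c},\qquad R=\sqrt{t/\kappa},\qquad\rho=\kappa R=\sqrt{t\kappa},\qquad A=\cosh^2ct .$$
Then $\kappa(\psi)=k$, $R(0+)=1$ and $\dot\kappa=1-c^2\kappa^2=1/A$. Since $A\rho\dot\rho=(A\kappa+t)/2$ and $(A\kappa)'=2A-1$, we have
$$(A\rho\dot\rho)'=A.\tag{7}$$
The function $A^2\rho^2-(A\rho\dot\rho)^2$ tends to zero at $t=0$, and by (7) its derivative is $2A\dot A\rho^2>0$. Hence
$$\Lambda=A\rho\sqrt{1-\dot\rho^2}$$
is positive and increasing. Put $\Omega=\Lambda/(A\rho^2)$, so that $\dot\rho^2+\rho^2\Omega^2=1$.

From $\rho=\kappa R$ and $\rho R=t$ we get $\dot\rho-\kappa\dot R=\dot\kappa R$ and $\dot\rho+\kappa\dot R=1/R$. Multiplying gives $\dot\rho^2-\kappa^2\dot R^2=1-c^2\kappa^2$, and therefore $\dot R^2+R^2\Omega^2=c^2$. In particular, $\Omega$ is bounded.

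Take a Poisson process on $(0,\psi]$ with intensity $\dot\Lambda/(2\Lambda)$; its points accumulate only at zero. Let $\varepsilon(t)\in\{\pm1\}$ be right-continuous and change sign at these points, with $\varepsilon(\psi)$ an independent fair sign. Each $\varepsilon(t)$ is then a fair sign independent of the Poisson process. Hence the history of $\varepsilon$ up to $t$ is independent of the points after $t$. Define
$$\phi(t)=\int_0^t\varepsilon\Omega,\qquad y=Re^{i\phi},\qquad x^\circ=\kappa y=\rho e^{i\phi}.$$
The path $y$ has speed $c$. The path $x^\circ$ has speed one, so it is the beam rider's path. Taking $w=\dot y(\psi)$ gives $a=\dot x^\circ(\psi)$. Then (5) follows, because $\langle\dot x^\circ,x^\circ\rangle=\rho\dot\rho$.

Now consider
$$P=A\dot x^\circ=(A\dot\rho+i\varepsilon\Lambda/\rho)e^{i\phi},\qquad |P|=A .$$
Equation (7) gives $(A\dot\rho)'=\Omega\Lambda/\rho$, and by definition $A\dot\rho\,\Omega=\Lambda\dot\rho/\rho^2$. So between sign changes,
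$$\dot P=i\varepsilon(\dot\Lambda/\rho)e^{i\phi}.$$
A sign change adds $-2i\varepsilon(\Lambda/\rho)e^{i\phi}$ and occurs at rate $\dot\Lambda/(2\Lambda)$. This cancels the drift. Thus $P$ is a bounded martingale for the history of $\varepsilon$ together with the planner's independent random seed.

The planner's path is adapted to this filtration. For $0\le r<r'\le\psi$,
$$\mathbb E\langle P(\psi),x(r')-x(r)\rangle=\mathbb E\langle P(r'),x(r')-x(r)\rangle\le A(r')(r'-r).$$
Summing over finer and finer partitions and using (7) gives
$$A(\psi)\,\mathbb E\langle a,x(\psi)\rangle\le\int_0^\psi A=A(\psi)\rho(\psi)\dot\rho(\psi).$$
This is (6). ∎

### C. Proof of Theorem 1

For the beam rider and $0<t<T$, we have $\kappa<1$. So (3) gives $\|y(t)\|>\alpha_ct$. Hence $T\le\tau_\alpha$ for every $\alpha\le\alpha_c$.

If $\alpha>\alpha_c$, choose $k\in(0,1)$ with $k\psi(k)=\alpha^{-2}$. Use the instance of Lemma 2, held still after time $\psi$. Then $\|y_1\|=\alpha\psi$, so $\tau_\alpha\le\psi$. A planner that is never late would always have $x(\psi)=y_1$. By (5), this gives $\langle a,ky_1-x(\psi)\rangle<0$, contradicting (6). ∎

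### D. Proof of Theorem 2: Lower Bound

Using $L'=(2c^2kL-1)/h$ and $hL=1-k$, we find $F'=4c^2kL^2/h\ge0$. Also $F(1)=\alpha_c^{-2}$. If $\alpha\le\alpha_c$, then $\gamma\le0$ and Theorem 2 follows from Theorem 1.

Assume from now on that $\max\{c,\alpha_c\}<\alpha\le1$. In this section and the next, $k$ is a maximizer in (1), and $h,\psi,L,F$ denote values at $k$. Put $s_*=\psi+kL$, so that $F=s_*+L^2$.

**Lemma 3.** *We have $0<k<1$ and*
$$F=\alpha^2s_*^2,\qquad\gamma+h=\alpha^2hs_*,\qquad\gamma s_*=(1-k)L.\tag{8}$$
*Moreover, $\gamma<\alpha(1-k)$ and $\beta>\alpha$.*

*Proof.* The function $f=h(\alpha\sqrt F-1)$ has derivative
$$f'=2c^2k\Big(1-\frac{\alpha(\psi+kL)}{\sqrt F}\Big).$$
We have $f(0)=\alpha-1\le0<f(1)$ and $f'(1)=2c^2(1-\alpha/\alpha_c)<0$. So the maximizer is interior, and $\sqrt F=\alpha s_*$. This gives the first two identities. The third follows from $\gamma s_*=h(F-s_*)=hL^2$.

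By (8), $\gamma(\gamma+h)=\alpha^2(1-k)^2$, so $\gamma<\alpha(1-k)$. Finally, $L\le1$ gives
$$k\psi F=k\psi s_*+k\psi L^2<\psi s_*+kLs_*=s_*^2 .$$
Thus $\alpha^2k\psi<1$, which means $\beta>\alpha$. ∎

Extend the instance of Lemma 2 by keeping velocity $w$ for a further time $kL$. At time $s_*$ the goal is at
$$z=y_1+kLw=ky_1+La .$$
By (5) and (8),
$$\|z\|^2=k\psi+L(k+h\psi)+L^2=F=\alpha^2s_*^2 .$$
Since $\|y(t)\|-\alpha t$ is strictly decreasing, $\tau_\alpha=s_*$. After this time, let the goal move with velocity $ca$.

Write $\Xi=\langle a,ky_1-x(\psi)\rangle$. For $t\ge s_*$,
$$\langle a,y(t)-x(t)\rangle\ge\Xi+L+c(t-s_*)-(t-\psi)=\Xi+\gamma s_*-(1-c)(t-s_*).$$
If $T$ is finite, the left side vanishes at $t=\max\{T,s_*\}$. In all cases, therefore,
$$(1-c)(T-s_*)_+\ge\Xi+\gamma s_* .$$
Taking expectations and using (6) gives $\mathbb E[(T-\tau_\alpha)_+]\ge\gamma\tau_\alpha/(1-c)$. The random instance does not depend on the planner, so some fixed realization satisfies the same bound. ∎

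### E. Proof of Theorem 2: Upper Bound

We show that the first phase ends in the safe set, and that the safe set can be followed at unit speed. Let $t>0$ and $\|y\|\ge\alpha t$. Since $c<\alpha$, the set $O(t,y)$ is compact. It contains $y$, and it equals $\{y\}$ when $\|y\|=\alpha t$. Define
$$V(t,x,y)=\max_{z\in O(t,y)}\big[\|z-x\|-\Gamma s(z)+t\big].\tag{9}$$
This function is convex in $x$, and $K(t,y)=\{x:V\le0\}$. On $O$ we have $s(z)\ge t$ and $\|z-y\|\le s(z)-t$. Hence
$$V(t,y,y)\le-\gamma t<0.\tag{10}$$

For $m>0$, writing $s=s(z)$, consider
$$Q_m(z)=m\big[\|z-y\|^2-c^2(s-t)^2\big]-\big[\|z-x\|^2-(\Gamma s-t)^2\big].\tag{11}$$
Put $M(m)=\Gamma^2-\alpha^2+m(\alpha^2-c^2)$, which is positive and increasing. Expanding with $\|z\|=\alpha s$ gives
$$Q_m(z)=M(m)s^2-2(\Gamma-mc^2)ts+2\langle z,x-my\rangle+m\|y\|^2-\|x\|^2+(1-mc^2)t^2.\tag{12}$$
Suppose that $x=my$ and $Q_m=M(m)(s-s_0)^2$. Comparing coefficients gives
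$$\frac{s_0}{t}=S(m):=\frac{\Gamma-mc^2}{M(m)},\qquad
\frac{\|y\|^2}{t^2}=H(m):=\frac{\alpha^2(1/m-c^2)+c^2\gamma^2/(1-m)}{M(m)}.\tag{13}$$
The second formula is needed only for $m<1$. It uses the identity
$$(\Gamma-mc^2)^2-(1-mc^2)M(m)=mc^2\gamma^2+\alpha^2(1-m)(1-mc^2).$$

**Lemma 4.** *If $\|y\|=\beta t$, then $ky\in K(t,y)$. Moreover, $S(k)=s_*/\psi$ and $H(k)=\beta^2$.*

*Proof.* By scaling, take $t=\psi$, so that $\|y\|^2=\psi/k$. With $x=ky$,
$$Q_k=-(1-k)(\alpha^2s^2-\psi)-kc^2(s-\psi)^2+(\Gamma s-\psi)^2 .$$
By (8), we have $s_*-\psi=kL$, $\Gamma s_*-\psi=L$ and $\alpha^2s_*^2-\psi=kL+L^2$. At $s=s_*$, the value of $Q_k$ is therefore $kL(hL-(1-k))=0$. Half its derivative there is $-(1-k)\alpha^2s_*+(\gamma+h)L=0$.

So $Q_k=M(k)(s-s_*)^2\ge0$. On $O$ the first bracket in (11) is nonpositive, and hence so is the second. Thus $ky\in K$. The remaining claims follow from (13). ∎

Now suppose that $\alpha t<\|y\|\le\beta t$ and $V(t,x,y)=0$. Let $Z$ be the set of maximizers in (9). For $z\in Z$, put
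$$\ell=s(z)-t,\qquad\ell'=\Gamma s(z)-t=\|z-x\|>0,\qquad a_z=(z-x)/\ell' .$$
The objective has gradient $a_z-\Gamma\nabla s$, which is nonzero because $\|\nabla s\|=1/\alpha$. So the constraint is active, that is, $\|z-y\|=c\ell$. Here $\ell>0$, since otherwise $z=y$ and $\|y\|=\alpha t$.

Let $b_z=(z-y)/(c\ell)$. The constraint has gradient $b_z-c\nabla s$, which is nonzero because $c<\alpha$. Hence there is a multiplier $B_z>0$ with
$$a_z-\Gamma\nabla s(z)=B_z\big(b_z-c\nabla s(z)\big).\tag{14}$$

**Lemma 5.** *In this situation, for every $w$ with $\|w\|\le c$ there is $u$ with $\|u\|\le1$ such that*
$$1-\langle a_z,u\rangle\le B_z\big(c-\langle b_z,w\rangle\big)\qquad\text{for all }z\in Z.\tag{15}$$

*Proof.* If $Z=\{z\}$, take $u=a_z$. Assume that $Z$ has at least two points.

*Step 1: the vessel is on the ray through the goal.* Fix $z\in Z$ and take $m=B_z\ell'/(c\ell)$. Then $Q_m(z)=0$, and (14) says that $\nabla Q_m(z)=0$. By (12), $x-my=-\nu z$ for some real $\nu=\nu(z)$. It follows that for all $z'$,
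$$Q_m(z')=M(m)\big(s(z')-s(z)\big)^2+2\nu\big(\|z\|\|z'\|-\langle z,z'\rangle\big).\tag{16}$$
Indeed, subtracting the last term from $Q_m(z')$ leaves a quadratic in $s(z')$ with leading coefficient $M(m)$. That quadratic agrees with $Q_m$ on the ray through $z$, so it has a double root at $s(z)$.

Both brackets in (11) vanish on $Z$. If $\nu>0$, then (16) forces $Z=\{z\}$, which we excluded.

Suppose $\nu<0$, and let $z'$ be the reflection of $z$ in the line $\mathbb Ry$. Then $z'\in O$, $s(z')=s(z)$, and the first bracket in (11) vanishes at $z'$. If $z'\ne z$, then (16) gives $\|z'-x\|>\Gamma s(z')-t$, contradicting $V=0$. So $z\in\mathbb Ry$. Since $\|z-y\|=c\ell<\|z\|$, the point $z$ is a positive multiple of $y$. The objective in (9) decreases strictly along that ray, because $\Gamma>\alpha$. Thus at most one point of $Z$ has $\nu<0$.

Some point of $Z$ therefore has $\nu=0$. For its value of $m$, we have $x=my$ and $Q_m=M(m)(s-s_0)^2$. Every $z\in Z$ then has $s(z)=s_0$ and $\nabla Q_m(z)=0$. So all points of $Z$ share the values of $\ell$, $\ell'$ and $\langle z,y\rangle$, and
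$$B_z=mc\theta,\qquad\text{where }\theta=\ell/\ell' .$$

*Step 2: $\theta\le k\le m$.* On $(0,k]$, the numerator of $H$ is positive. Its derivative $-\alpha^2/m^2+c^2\gamma^2/(1-m)^2$ is negative there, because $\gamma<\alpha(1-k)$. So $H$ is strictly decreasing on $(0,k]$. If $m<k$, then (13) would give $\|y\|^2/t^2>H(k)=\beta^2$. Hence $m\ge k$.

Since $S(m)=s_0/t>1$, the formula for $S$ now gives $1<S(m)\le S(k)$. The function $S\mapsto(S-1)/(\Gamma S-1)$ is increasing for $S>1$. It equals $\theta$ at $S(m)$ and $kL/L=k$ at $S(k)$. Thus $\theta\le k\le m$, and consequently $B_z\ge c\theta^2$.

*Step 3: choice of $u$.* Let $e=y/\|y\|$, and let $b^\perp$ denote the component of $b$ orthogonal to $e$. Since $a_z=(1-m)y/\ell'+\theta cb_z$, we have $a_z^\perp=\theta cb_z^\perp$. The number $\langle a_z,e\rangle$ is the same for all $z\in Z$, and it is nonzero because $\theta c<1$. Let $\sigma$ be its sign. For unit vectors $b$, define
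$$\Phi(b)=\theta c\,b^\perp+\sigma\sqrt{1-\theta^2c^2+\theta^2c^2\langle b,e\rangle^2}\;e .$$
This map takes unit values, is $\theta c$-Lipschitz, and sends $b_z$ to $a_z$. If $\|w\|=c$, choose $u=\Phi(w/c)$. Then
$$1-\langle a_z,u\rangle=\tfrac12\|a_z-u\|^2\le\tfrac12\theta^2c^2\|b_z-w/c\|^2=c\theta^2\big(c-\langle b_z,w\rangle\big),$$
and Step 2 gives (15). Since (15) is affine in $(u,w)$, convex combinations cover $\|w\|<c$. ∎

On any instance, $\|y(t)\|-\beta t$ and $\|y(t)\|-\alpha t$ are strictly decreasing. As $\beta>\alpha>c$, the switching time $t_1$ exists and satisfies $0<t_1<\tau_\alpha$.

**Lemma 6.** *If $t_1\le t<t'\le\tau_\alpha$, every point of $K(t,y(t))$ lies within distance $t'-t$ of $K(t',y(t'))$.*

*Proof.* The claim involves only the endpoints. We may therefore replace the goal's path on $[t,t']$ by a segment $y_r$ with constant velocity $w$, where $\|w\|\le c$. Then $\alpha r<\|y_r\|\le\beta r$ for $r\in[t,t')$. Write $K_r=K(r,y_r)$.

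For $\|b\|\le1$, let $\ell(r,y,b)$ be the unique root of $\|y+c\ell b\|=\alpha(r+\ell)$. It is smooth by the implicit function theorem, and
$$O(r,y)=\{y+c\,\ell(r,y,b)\,b:\|b\|\le1\}.$$
Thus $V$ is a maximum over a fixed compact set of parameters $b$, and it is continuous.

Let $r<t'$ and $V(r,x,y_r)=0$, and take $u$ from Lemma 5. The objective is smooth near its maximizers. By Danskin's theorem [15], the right derivative of $\epsilon\mapsto V(r+\epsilon,x+\epsilon u,y_{r+\epsilon})$ at zero is the largest derivative obtained by holding a maximizing $b=b_z$ fixed. With $b_z$ fixed, the constraint stays active, and differentiating it gives
$$\langle b_z-c\nabla s,\dot z\rangle=\langle b_z,w\rangle-c .$$
By (14) and (15), the right derivative is therefore
$$\max_{z\in Z}\big[1-\langle a_z,u\rangle-B_z(c-\langle b_z,w\rangle)\big]\le0 .$$
So $V(r+\epsilon,x+\epsilon u,y_{r+\epsilon})\le o(\epsilon)$. By convexity and (10), moving a further distance $o(\epsilon)$ toward $y_{r+\epsilon}$ reaches $K_{r+\epsilon}$. Hence
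$$\operatorname{dist}(x,K_{r+\epsilon})\le\epsilon+o(\epsilon).\tag{17}$$
If $V(r,x,y_r)<0$, then (17) holds by continuity. So it holds for all $x\in K_r$.

Fix $x_0\in K_t$ and $\eta>0$. The set of $r\in[t,t']$ with $\operatorname{dist}(x_0,K_r)\le(1+\eta)(r-t)$ contains $t$, and it is closed because $V$ is continuous. Applying (17) at a nearest point to $x_0$ shows that its largest element is $t'$. Letting $\eta\to0$ proves the lemma. ∎

We now use Moreau's theorem [14] in the following form. Let $C(t)\subset\mathbb R^n$ be nonempty closed convex sets on a compact time interval. Suppose that each point of $C(t)$ is within $t'-t$ of $C(t')$ whenever $t<t'$. Then each point of the initial set starts a unique absolutely continuous path with $x(t)\in C(t)$ and with $-\dot x(t)$ in the normal cone of $C(t)$ at $x(t)$ almost everywhere. This path is $1$-Lipschitz, and it is the limit of successive projections along finer and finer partitions.

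By (3), $\kappa$ reaches $k$ no later than $t_1$. Keeping $x=ky$ requires speed at most $kc<1$. So the first phase ends at $ky(t_1)$, which lies in the safe set by Lemma 4.

By Lemma 6, Moreau's theorem applies to $C(t)=K(t,y(t))$ and defines the second phase. Uniqueness on each interval $[t_1,t]$ makes this phase causal. The planner is Borel, since its phases are limits of Picard or projection iterates.

At time $\tau_\alpha$ we have $O=\{y(\tau_\alpha)\}$, so $\|y(\tau_\alpha)-x(\tau_\alpha)\|\le\gamma\tau_\alpha$. By (3), the third phase closes this gap at rate at least $1-c$. Therefore
$$T\le\Big(1+\frac{\gamma}{1-c}\Big)\tau_\alpha .$$
∎

### F. Proof of Proposition 1

*Beam rider.* If it has not arrived by time $\tau_1$, then (3) gives $\kappa(\tau_1)\ge k_b$. The remaining gap is at most $(1-k_b)\tau_1$, and it closes at rate at least $1-c$. Equality holds for the instance of Lemma 2 with $k=k_b$, followed by radial flight at speed $c$.

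*Constant bearing.* Let $e=y(0)$. The vessel copies the component $\dot y^\perp$ orthogonal to $e$, and advances along $e$ at speed $\sqrt{1-\|\dot y^\perp\|^2}\ge\sqrt{1-c^2}$. So the gap at time $\tau_1$ is at most $(1-\sqrt{1-c^2})\tau_1$. As in (4), it closes at rate at least $1-c$. Equality holds if the goal moves sideways at speed $c$ for half a time unit, returns to $e$ at time $\tau_1=1$, and then flees along $e$.

*Pure pursuit.* Give the goal a constant velocity $w\perp y(0)$ with $\|w\|=c$. This is Bouguer's classical case, in which $\|y-x\|+\langle w,y-x\rangle$ has derivative $c^2-1$. Thus $T=(1-c^2)^{-1}$, while $\tau_1=(1-c^2)^{-1/2}$.

*Weak currents.* From $F(0)=1$ and the formula for $F'$, uniformly in $k$,
$$F(k)=1+4c^2\int_0^ku(1-u)^2\,du+O(c^4).$$
The integral is largest at $k=1$, where it equals $1/12$. Hence $\gamma=c^2/6+O(c^4)$. Similarly, $k\psi(k)=k^2+c^2k^4/3+O(c^4)$ gives $1-k_b=c^2/6+O(c^4)$. The remaining two expansions follow directly from their formulas. ∎
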